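# Generic subdifferential of the conjugate function and martingales in separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the separable Banach spaces for which the subdifferential of every conjugate function is generically single-valued on the interior of its domain. They are exactly the spaces in which every $L^1$-bounded martingale is almost surely weakly Cauchy or, equivalently, every Lipschitz curve has almost everywhere a weak\*\* derivative in the bidual. This is the Gâteaux counterpart of Collier's characterization of the Radon–Nikodým property. Again in separable spaces, we show that the weak\*\* closure in the Correa–Hantoute formula can be replaced by limits of sequences, for every function and at generic interior points, if and only if almost all paths of such martingales are weakly precompact. Both results follow from a transfer theorem between generic minimizing sequences and martingale paths.

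**Key words.** Conjugate function, subdifferential mapping, Gâteaux differentiability, martingales, Baire category.

**Mathematics Subject Classification (2020):** 46B22, 46G05, 49J52, 60G46.

## 1 Introduction

The purpose of this paper is to decide in which separable Banach spaces the subdifferential of a conjugate function can be read, at most points, from minimizing sequences of the initial function. Correa and Hantoute [5] described $\partial f^*(x^*)\subset X^{**}$, for an arbitrary function $f$ on a Banach space $X$, through elements of $X$ attached to the single point $x^*$. When $x^*$ is interior to $\operatorname{dom}f^*$, the description in [5, Theorem 5] takes the form

$$\partial f^*(x^*)=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}^{\,w^{**}}(\partial_\varepsilon f)^{-1}(x^*).\tag{1}$$

The closure here involves nets, and the set it produces may have larger cardinality than $X$. In the example on $c_0$ discussed in [5, Remark 5], however, this set is one point of $X^{**}\setminus X$, namely the weak\*\* limit of any minimizing sequence of $f-x^*$. We ask two questions. In which spaces is this the generic situation, so that every conjugate function is generically Gâteaux differentiable? And in which spaces do sequences generically suffice in (1)?

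The corresponding question for norm convergence has a classical answer. All conjugate functions are generically Fréchet differentiable on the interior of their domains if and only if $X$ has the Radon–Nikodým property (RNP); see Collier [4] and Stegall [18]. Bachir and Daniilidis [2] showed that asking for a Gâteaux derivative *lying in $X$* leads to the RNP again. When the derivative may lie in $X^{**}$, another sufficient condition is that $X^*$ be a weak Asplund space [1, 14]. Neither condition is necessary, as $c_0$ and $\ell_1$ respectively show, and we know of no earlier characterization.

We answer both questions for separable $X$. The first property holds exactly when $L^1$-bounded martingales in $X$ are almost surely weakly Cauchy (Theorem 4). The second holds exactly when their paths are almost surely weakly precompact (Theorem 5). In the classical theory, the link between category and measure is dentability, which tests all functionals at once. Here the functional that detects the divergence of a sequence varies with the perturbation $x^*$, or with the random path. We replace dentability by a direct transfer between the two settings (Theorem 3).

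Section 2 contains the results, with the proof of Theorem 3 deferred to Section 4. Section 3 gives examples and comparisons with earlier work.

All spaces are real, $B_X$ is the closed unit ball, $X$ is regarded as a subspace of $X^{**}$, and weak\*\* means $\sigma(X^{**},X^*)$. The support function of a set $A$ is $\sigma_A$. Functions $f:X\to\mathbb R\cup\{+\infty\}$ are proper, but need not be convex or lower semicontinuous. We write $D_f$ for the norm interior of $\operatorname{dom}f^*$, on which $f^*$ is locally Lipschitz. For $x^*\in D_f$ we set

$$S_\varepsilon(x^*):=(\partial_\varepsilon f)^{-1}(x^*)=\{x\in X\mid f(x)-\langle x^*,x\rangle+f^*(x^*)\le\varepsilon\}\subset\partial_\varepsilon f^*(x^*).$$

For $\varepsilon\le1$ these sets are bounded, locally uniformly in $x^*$. A *minimizing sequence at $x^*$* is a sequence with $f(x_n)-\langle x^*,x_n\rangle\to-f^*(x^*)$. *Generically* means outside a meager set for the norm topology. A set is *weakly precompact* if each sequence in it has a weakly Cauchy subsequence. By Rosenthal's theorem [15], a bounded set is weakly precompact unless it contains a sequence equivalent to the unit basis of $\ell_1$.

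Martingales $(M_n)$ are Bochner integrable and defined on complete probability spaces. They are *$L^1$-bounded* if $\sup_n\mathbb E\|M_n\|<\infty$, in which case almost every path $(M_n(\omega))_n$ is bounded. A *sequence of difference quotients* of $F:[0,1]\to X$ at $\tau$ is a sequence $(F(b_n)-F(a_n))/(b_n-a_n)$ with $a_n\le\tau\le b_n$ and $0<b_n-a_n\to0$.

## 2 Generic subdifferential of the conjugate function

In this section $X$ is a separable Banach space. The following notion describes the kinds of divergence that can be transferred.

**Definition 1** *A* pattern *is an analytic subset $\mathcal B$ of the Polish space $X^{\mathbb N}$ such that:*

(P1) *if $(x_n)\in\mathcal B$ and $n_1<n_2<\cdots$ with $n_k\equiv k \pmod 2$, then $(x_{n_k})_k\in\mathcal B$;*

(P2) *if $(x_n)\in\mathcal B$ and $(u_n)$ converges in norm, then $(x_n+u_n)\in\mathcal B$;*

(P3) *no sequence in $\mathcal B$ converges in norm.*

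*We say that a sequence* contains *$\mathcal B$ if one of its subsequences belongs to $\mathcal B$.*

We first translate our two questions, at a fixed point, into properties of minimizing sequences. The next statement is a version of Šmulian's classical test.

**Proposition 1** *Let $x^*\in D_f$. Then (1) holds. Moreover, $\partial f^*(x^*)$ is a singleton if and only if every minimizing sequence at $x^*$ is weakly Cauchy. In that case all these sequences converge weak\*\* to the unique subgradient.*

**Proof.** The sets $\partial_\varepsilon f^*(x^*)$ are convex and weak\*\* closed. This gives "$\supset$" in (1), and shows that weak\*\* cluster points of minimizing sequences belong to $\partial f^*(x^*)$. If that set is a singleton, these bounded sequences therefore converge to its element.

Now fix $x^{**}\in\partial f^*(x^*)$ and $y^*\in X^*$. For small $\tau>0$ pick $x_\tau\in S_{\tau^2}(x^*+\tau y^*)$. These points remain bounded, and

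$$0\le f(x_\tau)-\langle x^*,x_\tau\rangle+f^*(x^*)\le\tau\big(\langle y^*,x_\tau-x^{**}\rangle+\tau\big).$$

So some minimizing sequence at $x^*$ satisfies $\liminf_n\langle y^*,x_n\rangle\ge\langle y^*,x^{**}\rangle$, and (1) follows by separation. If $y^*$ separates two subgradients, we interlace two such sequences, for $y^*$ and $-y^*$, and obtain a minimizing sequence that is not weakly Cauchy. ∎

The second statement localizes the argument of Odell and Rosenthal [11].

**Proposition 2** *For $x^*\in D_f$ the following are equivalent:*

(i) *every minimizing sequence at $x^*$ has a weakly Cauchy subsequence;*

(ii) *we have*
$$\partial f^*(x^*)=\Big\{w^{**}\text{-}\lim_n x_n\ \Big|\ x_n\in\operatorname{co}\,(\partial_{1/n}f)^{-1}(x^*),\ (x_n)\text{ weakly Cauchy}\Big\};\tag{2}$$

(iii) *$\partial f^*(x^*)$ has cardinality at most $\mathfrak c$.*

**Proof.** (ii) implies (iii) because $X$ is separable. If (i) fails, some minimizing sequence is equivalent to the basis of $\ell_1$. Its weak\*\* limits along the $2^{\mathfrak c}$ free ultrafilters are distinct subgradients, so (iii) fails.

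Assume (i), and put $K_n:=\operatorname{co}S_{1/n}(x^*)$. Every sequence $x_n\in K_n$ has a weakly Cauchy subsequence. Indeed, $x_n\in\operatorname{co}G_n$ for finite sets $G_n\subset S_{1/n}(x^*)$. The union of the $G_n$ is weakly precompact by (i), and the convex hull of a weakly precompact set is weakly precompact [16].

Let $x^{**}\in\partial f^*(x^*)$, and suppose that it is not of the first Baire class on $(B_{X^*},w^*)$. By Baire's theorem there are a nonempty compact set $K\subset B_{X^*}$ and $\alpha<\beta$ such that $\{x^{**}<\alpha\}$ and $\{x^{**}>\beta\}$ are both dense in $K$. By (1), $x^{**}$ can be approximated on any finite set by elements of $K_n$. We can thus choose $x_n\in K_n$ inductively so that all the relatively open sets $K\cap O_1\cap\dots\cap O_n$ are nonempty, where each $O_i$ is $\{x_i<\alpha\}$ or $\{x_i>\beta\}$. By compactness, along any subsequence of $(x_n)$ some element of $K$ is alternately $\le\alpha$ and $\ge\beta$. This contradicts the preceding paragraph.

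Hence $x^{**}$ is of the first Baire class on $B_{X^*}$, and so it is the weak\*\* limit of a sequence $(u_n)\subset X$ [11]. The origin lies in the weak closure of the convex set $K_n-\operatorname{co}\{u_k\mid k\ge n\}$. By Mazur's theorem there is $x_n\in K_n$ within $1/n$ of $\operatorname{co}\{u_k\mid k\ge n\}$, and then $x_n\to x^{**}$ weak\*\*. The other inclusion in (2) follows from (1). ∎

We can now state the transfer theorem, which is proved in Section 4.

**Theorem 3** *For a pattern $\mathcal B$ in a separable Banach space $X$, the following are equivalent:*

(a) *for some $f$, the points $x^*\in D_f$ at which some minimizing sequence belongs to $\mathcal B$ form a nonmeager set;*

(b) *there is a nonempty bounded set $A\subset X$ such that, for generic $x^*\in X^*$, some sequence $(a_n)\subset A$ with $\langle x^*,a_n\rangle\to\sigma_A(x^*)$ belongs to $\mathcal B$;*

(c) *the path of some $L^1$-bounded martingale in $X$ contains $\mathcal B$ with positive probability;*

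(d) *the path of some uniformly bounded martingale in $X$, relative to finite $\sigma$-algebras, contains $\mathcal B$ almost surely;*

(e) *for some Lipschitz map $F:[0,1]\to X$, the points at which some sequence of difference quotients belongs to $\mathcal B$ do not form a null set.*

Its first consequence is the characterization of generic Gâteaux differentiability.

**Theorem 4** *For a separable Banach space $X$ the following are equivalent:*

(i) *for every $f$ and generic $x^*\in D_f$, the function $f^*$ is Gâteaux differentiable at $x^*$; that is,*
$$\partial f^*(x^*)=\{w^{**}\text{-}\lim_n x_n\}\quad\text{for every minimizing sequence }(x_n)\text{ at }x^*;$$

(ii) *the dual of every equivalent norm on $X$ is Gâteaux differentiable on a nonmeager set;*

(iii) *every $L^1$-bounded martingale in $X$ is almost surely weakly Cauchy;*

(iv) *for every Lipschitz map $F:[0,1]\to X$, the limit $w^{**}\text{-}\lim_{h\to0}(F(\tau+h)-F(\tau))/h$ exists in $X^{**}$ for almost every $\tau$.*

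**Proof.** Let $\mathcal B_1$ consist of the bounded sequences for which some $y^*\in B_{X^*}$ satisfies
$$\limsup_n\langle y^*,x_{2n-1}\rangle<\liminf_n\langle y^*,x_{2n}\rangle .$$
This set is the projection of a Borel subset of $X^{\mathbb N}\times(B_{X^*},w^*)$, and it satisfies (P1)–(P3). A bounded sequence contains $\mathcal B_1$ exactly when it is not weakly Cauchy. Consequently (i), (iii) and (iv) are the negations of (a), (c) and (e). For (i) we use Proposition 1. For (iv) we use that each difference quotient at $\tau$ is a convex combination of one-sided ones.

Applying (i) to the indicator function of a unit ball gives (ii). If (i) fails, take $A$ as in (b), so that $\partial\sigma_A(x^*)$ is generically not a singleton. The function
$$N(x^*):=\|x^*\|+\sigma_A(x^*)+\sigma_A(-x^*)\tag{3}$$
is dual to the equivalent norm with unit ball $\overline{\operatorname{co}}(B_X+A-A)$. Since $\partial N(x^*)$ contains a translate of $\partial\sigma_A(x^*)$, (ii) fails. ∎

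The second consequence tells when sequences suffice in (1).

**Theorem 5** *For a separable Banach space $X$ the following are equivalent:*

(i) *for every $f$, formula (2) holds for generic $x^*\in D_f$;*

(ii) *for every equivalent norm on $X$, the subdifferential of the dual norm has cardinality at most $\mathfrak c$ at each point of a nonmeager set;*

(iii) *almost every path of every $L^1$-bounded martingale in $X$ is weakly precompact.*

**Proof.** Let $\mathcal B_2$ be the Borel set of sequences having a tail equivalent to the basis of $\ell_1$. Only (P2) needs checking. Let $(x_n)\in\mathcal B_2$ and $u_n\to u$. If $u\ne0$, then $u$ lies outside the closed span of some tail of $(x_n)$. On that tail $\|\sum\lambda_n(x_n+u)\|\ge c\|\sum\lambda_nx_n\|$ for some $c>0$. Thus $(x_n+u)\in\mathcal B_2$, and adding the null sequence $(u_n-u)$ preserves a lower $\ell_1$-estimate on a further tail.

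By Rosenthal's theorem and Proposition 2, (i) and (iii) are the negations of (a) and (c) for $\mathcal B_2$. The equivalence with (ii) follows as before, from Proposition 2 and the norm (3). ∎

The martingale criterion can be checked on spaces built from simpler ones.

**Corollary 6** *The class of separable spaces satisfying the conditions of Theorem 4 contains those with the RNP and those with separable dual. It is stable under closed subspaces, under finite or countable $c_0$-sums and $\ell_p$-sums $(1\le p<\infty)$, and under $X\mapsto L^p([0,1];X)$ for $1<p<\infty$.*

**Proof.** We verify (iii). Under the RNP the martingales converge almost surely in norm [3, Chapter 5]. If $X^*$ is separable, we apply scalar martingale convergence to a countable dense set of functionals. Subspaces clearly inherit (iii).

In a $c_0$-sum, or an $\ell_p$-sum with $p>1$, a bounded sequence is weakly Cauchy as soon as its coordinates are. The same holds in an $\ell_1$-sum if the tails of the sequence are uniformly small. For a martingale $M_n=(M_n^k)_k$ in an $\ell_1$-sum, monotone convergence gives $\sum_k\sup_n\mathbb E\|M^k_n\|<\infty$. By the maximal inequality,
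$$\mathbb P\Big(\sup_n\sum_{k>m}\|M_n^k\|>\varepsilon\Big)\le\varepsilon^{-1}\sum_{k>m}\sup_n\mathbb E\|M_n^k\|\longrightarrow0\qquad(m\to\infty),$$
so the tails are almost surely uniformly small.

For $L^p([0,1];X)$ it suffices, by Theorem 3, to consider a uniformly bounded martingale $(M_n)$ relative to finite $\sigma$-algebras. Fix Borel representatives of its countably many values. For almost every $\tau$, the sequence $(M_n(\cdot)(\tau))_n$ is a martingale in $X$, and it is $L^p$-bounded by monotone convergence. Hence it is almost surely weakly Cauchy. The weakly Cauchy sequences form a coanalytic, and so universally measurable, subset of $X^{\mathbb N}$. By Fubini's theorem, for almost every $\omega$ the sequence $(M_n(\omega)(\tau))_n$ is weakly Cauchy for almost every $\tau$.

Fix such an $\omega$. Each functional on $L^p([0,1];X)$ is represented by a weak\* measurable map $g$ with $\|g(\cdot)\|\in L^{p/(p-1)}$. The functions $\langle g(\cdot),M_n(\omega)(\cdot)\rangle$ converge almost everywhere and are uniformly integrable by Hölder's inequality. Their integrals therefore converge. ∎

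## 3 Examples and comparisons with earlier results

**Remark 1** The bounded sequences with $\liminf_{m,n\to\infty}\|x_{2m}-x_{2n-1}\|>0$ form a pattern, and a bounded sequence contains it exactly when it does not converge in norm. For this pattern Theorem 3 gives back, in separable spaces, the known equivalence of generic Fréchet differentiability of conjugates, norm convergence of martingales and almost everywhere differentiability of Lipschitz curves [3, 4].

In a weakly sequentially complete separable space, the derivative in Theorem 4(i) belongs to $X$. The conditions of that theorem then reduce to the RNP, by [2]. Theorem 4 thus goes beyond the classical theory precisely where subgradients leave $X$, which is the situation that motivates [5].

**Remark 2** Corollary 6 applies to $c_0(\ell_1)$, $\ell_1(c_0)$ and $L^2([0,1];c_0(\ell_1))$. These spaces contain $c_0$, so they fail the RNP. They also contain $\ell_1$, so their duals map onto $\ell_\infty$. Composing this map with the seminorm $\limsup_n|\xi_n|$ gives a nowhere Gâteaux differentiable continuous convex function on the dual (see [13]). Neither sufficient condition from the introduction applies, and yet all conjugate functions are generically Gâteaux differentiable on the interior of their domains.

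**Remark 3** The classes in Theorems 4 and 5 are different. The James function space $JF$ is the completion of the step functions on $[0,1]$ for the norm $\sup(\sum_j|\int_{I_j}u|^2)^{1/2}$, the supremum being over finite partitions into intervals. It is separable and does not contain $\ell_1$ [10], so it satisfies the conditions of Theorem 5. On the other hand, the curve $F(\tau)=1_{[0,\tau]}$ is 1-Lipschitz. The functional $u\mapsto\int_0^\tau u$ equals $1$ on its left difference quotients at $\tau$ and $0$ on its right ones. By Theorem 4, some equivalent dual norm on $JF^*$ is Gâteaux differentiable only on a meager set.

The space $L^1[0,1]$ belongs to neither class. It is weakly sequentially complete, and the paths of the martingale formed by normalized indicators of dyadic intervals are not uniformly integrable. For a related isometric obstruction, see [8], where the dual norm of a space with the Daugavet property is shown to be nowhere Gâteaux differentiable.

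**Remark 4** Separability cannot be omitted from Theorem 4. For uncountable $\Gamma$ the space $c_0(\Gamma)$ satisfies (iii), whereas the norm of $\ell_1(\Gamma)$ is nowhere Gâteaux differentiable. In an arbitrary Banach space, (i), (iii) and (iv) remain equivalent if (i) is restricted to functions with separable domain. Indeed, martingales and curves take their values (almost surely) in separable subspaces $X_0$, and preimages of residual sets under the restriction map $X^*\to X_0^*$ are residual.

We do not decide whether "nonmeager" can be replaced by "dense" in Theorem 4(ii).

## 4 Proof of Theorem 3

We fix a separable space $X$ and a pattern $\mathcal B$. The implication (d) ⇒ (c) is trivial, and (b) ⇒ (a) follows by taking the indicator function of $A$. We show first that each of (a) and (e) implies (d), and then that (c) implies (e) and (b).

The first lemma combines the classical construction of a martingale in a nondentable set [3, Chapter 5] with the unfolding of analytic sets [9, Section 21]. The difficulty is that a point can be recognized as a term of a sequence in $\mathcal B$ only after an open set has been shrunk, and the point need not be associated with the smaller set. We therefore pass to the smaller set with a small probability, and try again in case of failure.

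**Lemma 7** *Let $Z$ be a topological space and $L>0$. To each nonempty open set $U\subset Z$ let there be assigned a nonempty convex set $C(U)\subset LB_X$, increasing with $U$. Assume that:*

(H1) *for all $a\in C(U)$, $y^*\in X^*$ and $\eta>0$, there is a nonempty open $V\subset U$ such that $y^*\ge\langle y^*,a\rangle-\eta$ on $C(V)$;*

(H2) *for each $z$ in a nonmeager set $E\subset Z$ there is $(a_n(z))_n\in\mathcal B$ such that $\operatorname{dist}(a_n(z),C(U))\to0$ for every open $U\ni z$.*

*Then* (d) *holds.*

**Proof.** Let $\varphi=(\varphi_n)_n:\mathbb N^{\mathbb N}\to\mathcal B$ be a continuous surjection. For $z\in E$ choose $w(z)$ with $\varphi(w(z))=(a_n(z))_n$. For a finite sequence $\alpha$ of integers put $E_\alpha:=\{z\in E\mid w(z)\text{ extends }\alpha\}$.

By the Banach category theorem [12] there is an open set $U_\alpha$ such that $E_\alpha\setminus U_\alpha$ is meager and $E_\alpha\cap V$ is nonmeager for every nonempty open $V\subset U_\alpha$. We remove from $E$ the meager set $\bigcup_\alpha(E_\alpha\setminus U_\alpha)$. Then $E\neq\emptyset$, and each $E_\alpha$ is a dense subset of $U_\alpha$.

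A *state* is a tuple $(x,U,\alpha,n,k)$, where $U\subset U_\alpha$ is nonempty and open, $x\in C(U)$, $n\ge0$ and $k\ge1$. Given a state and a nonempty open $V\subset U$, we choose successively:

- a point $z\in E_\alpha\cap V$;
- by (H2), an integer $n_V>n$ with $n_V\equiv k\pmod 2$ and a point $a_V\in C(V)$ with $\|a_V-a_{n_V}(z)\|\le2^{-k}$;
- an initial segment $\alpha_V$ of $w(z)$, longer than $\alpha$, such that $\|\varphi_{n_V}(w)-a_{n_V}(z)\|\le2^{-k}$ whenever $w$ extends $\alpha_V$;
- a point $b_V\in C(V\cap U_{\alpha_V})$, which exists because $z\in V\cap U_{\alpha_V}$.

The point $p_V:=(1-2^{-k})a_V+2^{-k}b_V$ belongs to $C(V)$, and
$$\|p_V-\varphi_{n_V}(w)\|\le(2L+2)2^{-k}\quad\text{whenever }w\text{ extends }\alpha_V.\tag{4}$$
By (H1) and separation, $x$ lies in the closed convex hull of the points $p_V$.

We define a random sequence $(N_j)_{j\ge0}$, starting from any state $(N_0,U_\emptyset,\emptyset,0,1)$. Suppose that round $i\ge1$ begins in the state $(x,U,\alpha,n,k)$, with $x=N_{2i-2}$. Choose a finite convex combination $\sum\lambda_Vp_V$ within $2^{-i}$ of $x$. Draw $V$ with probability $\lambda_V$ and put $N_{2i-1}:=p_V$. Then:

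- with probability $1-2^{-k}$, put $N_{2i}:=a_V$ and pass to the state $(a_V,U,\alpha,n,k)$;
- with probability $2^{-k}$, put $N_{2i}:=b_V$, pass to the state $(b_V,V\cap U_{\alpha_V},\alpha_V,n_V,k+1)$, and call the round *successful*.

Let $\mathcal F_j$ be the finite $\sigma$-algebra generated by the first $j$ draws, and let $\Delta_j:=\mathbb E(N_j\mid\mathcal F_{j-1})-N_{j-1}$. Then $\Delta_{2i}=0$ and $\|\Delta_{2i-1}\|\le2^{-i}$. So $M_j:=N_j-\sum_{l\le j}\Delta_l$ is a martingale bounded by $L+1$, and $M_j-N_j$ converges in norm.

As long as the last entry of the state is $k$, each round succeeds with conditional probability $2^{-k}$. Hence there are almost surely infinitely many successful rounds. Let $p_k,n_k,\alpha_k$ be the data drawn in the $k$th of them, and let $w\in\mathbb N^{\mathbb N}$ extend all the $\alpha_k$. By (P1), $(\varphi_{n_k}(w))_k\in\mathcal B$. By (4) and (P2), $(p_k)\in\mathcal B$. By (P2) again, the corresponding subsequence of $(M_j)$ belongs to $\mathcal B$. ∎

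**Lemma 8** *Each of* (a) *and* (e) *implies* (d).

**Proof.** Assume (a). By the Banach category theorem there is an open ball $Z\subset D_f$ on which $f^*$ is $L$-Lipschitz, for some $L>0$, and in which the set in (a) is nonmeager. Put
$$C(U):=\operatorname{co}\bigcup_{v^*\in U}\big(X\cap\partial f^*(v^*)\big).$$
Let $x\in S_\varepsilon(x^*)$. The Brøndsted–Rockafellar theorem [13], applied to the closed convex hull of $f$, gives $v^*$ and $v\in X\cap\partial f^*(v^*)$ with $\|v-x\|\le\sqrt\varepsilon$ and $\|v^*-x^*\|\le\sqrt\varepsilon$. Thus $C(U)\ne\emptyset$ and (H2) holds.

It suffices to check (H1) for $a\in X\cap\partial f^*(x^*)$ with $x^*\in U$. For small $\tau>0$, the open ball $V$ with center $x^*+\tau y^*$ and radius $\tau\eta/(2L)$ lies in $U$. If $x^*+\tau(y^*+h^*)\in V$ and $b$ is a subgradient of $f^*$ at this point, monotonicity gives $\langle y^*+h^*,b-a\rangle\ge0$. Hence $\langle y^*,b-a\rangle\ge-\eta$, and Lemma 7 applies.

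Now assume (e), with $F$ $L$-Lipschitz. Give $Z=(0,1)$ the density topology. Its open sets are the measurable sets having density one at each of their points, and its meager sets are the null sets [12, Chapter 22]. Let $R:L^1[0,1]\to X$ be the operator of norm at most $L$ with $R1_{[a,b]}=F(b)-F(a)$, and put
$$C(U):=\Big\{Rg\ \Big|\ g\ge0,\ \textstyle\int g=1,\ g=0\text{ outside }U\Big\}.$$
For $a\in C(U)$, the set $U\cap\{R^*y^*\ge\langle y^*,a\rangle\}$ has positive measure. Those of its points at which it has density one form a set $V$ as required in (H1). If $\tau\in U$ and the intervals $I_n\ni\tau$ shrink to $\tau$, then $|I_n\cap U|/|I_n|\to1$. So $\operatorname{dist}(R1_{I_n}/|I_n|,C(U))\to0$, which is (H2). ∎

For the converse implications we use martingales on trees. Let $T$ be a finitely branching rooted tree of height $\omega$ without terminal nodes. We denote by $[T]$ its compact space of branches, by $[t]$ the set of branches through a node $t$, by $|t|$ the level of $t$, and by $z|n$ the node of level $n$ of a branch $z$.

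Let $P$ be a Borel probability on $[T]$ with $P[t]>0$ for all $t$. A *tree martingale* is a family $(x_t)_{t\in T}\subset X$ such that $P[t]x_t=\sum_sP[s]x_s$, the sum being over the immediate successors of $t$. We call it a *$\mathcal B$-martingale* if it is $L^1$-bounded and its path $(x_{z|n})_n$ contains $\mathcal B$ with positive probability.

**Lemma 9** (i) *If* (c) *holds, there is a $\mathcal B$-martingale in $X$.*

(ii) *Suppose that a closed subspace $Y$ carries a $\mathcal B$-martingale. Then there are a bounded tree martingale $(y_t)_{t\in T}\subset Y$, vectors $(x_t)_{t\in T}$ and continuous functions $n_1<n_2<\cdots$ from $[T]$ to $\mathbb N$ such that*
$$(x_{z|n_j(z)})_j\in\mathcal B\ \text{ for every }z,\qquad\|x_{z|n}-y_{z|n}\|\to0\ \text{ for almost every }z.\tag{5}$$
*In particular, almost every path of $(y_t)$ contains $\mathcal B$.*

**Proof.** (i) Let $(M_n,\mathcal F_n)$ be as in (c). Choose increasing finite algebras $\mathcal G_n\subset\mathcal F_n$ with $\mathbb E\|M_n-\mathbb E(M_n\mid\mathcal G_n)\|\le2^{-n}$. Then $\mathbb E(M_n\mid\mathcal G_n)$ is an $L^1$-bounded martingale, and its difference with $M_n$ tends to zero almost surely. The atoms of positive measure form the required tree.

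(ii) Let $(x_t)_{t\in T_0}\subset Y$ be a $\mathcal B$-martingale with probability $P_0$. The set of pairs $(z,(n_j)_j)$, with $(n_j)$ increasing and $(x_{z|n_j})_j\in\mathcal B$, is analytic. The Jankov–von Neumann selection theorem [9, Theorem 18.1] and Lusin's theorem give a compact set $K$ with $P_0(K)>0$ on which such $n_j$ can be chosen continuously.

The formula $\mu[t]:=\lim_n\int_{[t]}\|x_{z|n}\|\,dP_0(z)$ defines a finite Borel measure on $[T_0]$. The set function $\nu[t]:=P_0[t]x_t$ then extends to a $Y$-valued Borel measure with $\|\nu(\cdot)\|\le\mu(\cdot)$. Using the Lebesgue decomposition of $\mu$, we shrink $K$ so that $\mu\le cP_0$ on subsets of $K$, for some constant $c$.

Let $T:=\{t\mid P_0(K\cap[t])>0\}$. Then $[T]\subset K$, and $[T]$ carries $P:=P_0(\cdot\mid K)$. The vectors
$$y_t:=\nu(K\cap[t])/P_0(K\cap[t]),\qquad t\in T,$$
form a tree martingale bounded by $c$, and
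$$\|x_t-y_t\|\le(\mu+cP_0)([t]\setminus K)/P_0[t].$$
Along $P_0$-almost every branch, the right-hand side tends to the density of the absolutely continuous part of the measure $(\mu+cP_0)(\cdot\setminus K)$. This density vanishes almost everywhere on $K$. ∎

**Lemma 10** *Condition* (c) *implies* (e).

**Proof.** Take $(y_t)$ from Lemma 9, bounded by $c$. For $s\le t$ we have $\|P[s]y_s-P[t]y_t\|\le c(P[s]-P[t])$. The path along an atom of $P$ would therefore converge in norm, so $P$ has no atoms, by (P3).

Choose intervals $I_t\subset[0,1]$ of length $P[t]$ such that the intervals of the immediate successors of $t$ partition $I_t$. Their mesh tends to zero with the level. Hence there is a bounded operator $R:L^1[0,1]\to X$ with $R1_{I_t}=P[t]y_t$. The map $F(\tau):=R1_{[0,\tau]}$ is Lipschitz. A uniformly distributed point $\tau$ determines a branch with law $P$, whose path is a sequence of difference quotients of $F$ at $\tau$. ∎

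It remains to prove that (c) implies (b). To steer the maximizing sequences along a branch of our choice, we shall add small sets to the vectors $y_t$. The next lemma provides families $(W_{k,j})_j$ on which a given functional has almost equal suprema, for suitable $k$, while a small perturbation can favor any one member.

**Lemma 11** *Assume* (c). *There are a closed subspace $Y$ carrying a $\mathcal B$-martingale, nonempty sets $W_{k,j}\subset B_X$, functionals $e^*_{k,j}\in Y^\perp\cap B_{X^*}$ and numbers $\delta_k\in(0,1]$, for $k,j\ge1$, such that:*

(W1) *for all $k,j,l$ there is a number $\kappa$ such that, for every $i$, the functional $e^*_{k,j}$ is constant on $W_{l,i}$, with value $\kappa+\delta_k$ if $(l,i)=(k,j)$ and $\kappa$ otherwise;*

(W2) *for every $x^*\in X^*$, $\ \liminf_k\delta_k^{-1}\sup_{i,j}|\sigma_{W_{k,i}}(x^*)-\sigma_{W_{k,j}}(x^*)|=0$;*

(W3) *a generic $x^*\in X^*$ attains its supremum on every $W_{k,j}$.*

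**Proof.** Let $(y_t)$ be a bounded $\mathcal B$-martingale, given by Lemma 9. By (P3), $X$ is infinite-dimensional. For a Bochner integrable map $\xi:[T]\to X$, let $\xi_t$ be its mean on $[t]$. Since $\xi_{z|n}\to\xi(z)$ almost everywhere, $(y_t-\xi_t)$ is again a $\mathcal B$-martingale. We shall choose $\xi$ so that it lies in $Y$.

*Case 1: $X$ does not contain $\ell_1$.* Define $J:X^*\to L^\infty(P)$ by $(Jx^*)(z):=\lim_n\langle x^*,y_{z|n}\rangle$. By a theorem of Grothendieck [17, Theorem 5.2], a closed subspace of $L^1(P)$ contained in $L^\infty(P)$ is finite-dimensional. So every closed finite-codimensional subspace of $X^*$ contains unit vectors $x^*$ with $\|Jx^*\|_1$ arbitrarily small.

We construct a biorthogonal system $(v_n,v_n^*)$ with
$$\|v_n^*\|=1,\qquad\|v_n\|\le4,\qquad\|Jv_n^*\|_1\le2^{-n}.$$
Given the first $n-1$ pairs, let $\Lambda:=\operatorname{lin}\{v_i^*\mid i<n\}$. Take a finite set $G\subset B_X$ with $\max_G|u^*|\ge\|u^*\|/2$ for all $u^*\in\Lambda$. Choose a unit functional $v_n^*$ vanishing on $G\cup\{v_i\mid i<n\}$ with $\|Jv_n^*\|_1\le2^{-n}$. For $u^*\in\Lambda$,
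$$\|v_n^*-u^*\|\ge\max\{\|u^*\|/2,\,1-\|u^*\|\}\ge1/3.$$
Thus $v_n^*$ has norm at least $1/3$ on $\bigcap_{i<n}\ker v_i^*$, and $v_n$ can be chosen in that subspace.

With $\xi:=\sum_n(Jv_n^*)v_n$, the vectors $y_t-\xi_t$ lie in $Y:=\bigcap_n\ker v_n^*$. By Rosenthal's theorem some subsequence $(v_{m_n})$ is weakly Cauchy. Put $e_n:=(v_{m_{2n}}-v_{m_{2n-1}})/8$ and $e_n^*:=v^*_{m_{2n}}$, and reindex these pairs by $(k,j)\in\mathbb N^2$. Take $W_{k,j}:=\{e_{k,j}\}$ and $\delta_k:=1/8$. Then (W1) and (W3) are clear, and (W2) holds because $(e_n)$ is weakly null.

*Case 2: $X$ has a subspace $X_0$ isomorphic to $\ell_1$.* Let $H$ be a Hilbert space with orthonormal basis $(h_{k,j})$. An operator from $X_0$ onto $H$ is 2-summing by Grothendieck's theorem, and so it extends to an operator $Q:X\to H$ [7, Chapters 1 and 4]. We normalize it so that $Q(B_{X_0})\supset3B_H$.

The bounded martingale $(Qy_t)$ in $H$ consists of the means of its limit $\zeta$. Since $Q$ is onto, $\zeta=Q\xi$ for some Bochner integrable $\xi$. Then $y_t-\xi_t\in Y:=\ker Q$.

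Put $\Phi(u):=B_{X_0}\cap Q^{-1}(u)$ for $u\in3B_H$. Let $\Sigma$ be a countable dense subset of $B_H$, and let $(u_k,\tau_k)_k$ list each element of $\Sigma\times\{1,\frac12,\frac13,\dots\}$ infinitely often. Define
$$W_{k,j}:=\Phi(u_k+\tau_kh_{k,j}),\qquad e_{k,j}^*:=Q^*h_{k,j}/\|Q\|,\qquad\delta_k:=\tau_k/\|Q\|.$$
Then (W1) holds with $\kappa=\langle h_{k,j},u_l\rangle/\|Q\|$. Each $W_{k,j}$ is a closed bounded convex subset of the space $X_0$, which has the RNP. A generic element of $X_0^*$ therefore attains its supremum on it [3, Chapter 5]. Since the restriction map $X^*\to X_0^*$ is continuous and open, (W3) follows.

To prove (W2), fix $x^*$. The function $\psi(u):=\sigma_{\Phi(u)}(x^*)$ is concave and bounded on $3B_H$. By [1] it has a Fréchet derivative $g$ at some $\bar u\in B_H$. Given $\eta>0$, choose $\tau\in\{1,\frac12,\dots\}$ such that
$$|\psi(\bar u+v)-\psi(\bar u)-\langle g,v\rangle|\le\eta\|v\|\quad\text{for }\|v\|\le2\tau,$$
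and then $u\in\Sigma$ with $\|u-\bar u\|\le\tau$. For the infinitely many $k$ with $(u_k,\tau_k)=(u,\tau)$ we obtain
$$\sup_{i,j}|\sigma_{W_{k,i}}(x^*)-\sigma_{W_{k,j}}(x^*)|\le\tau_k\big(4\eta+2\sup_j|\langle g,h_{k,j}\rangle|\big).$$
The last supremum tends to zero as $k\to\infty$, and $\eta$ is arbitrary. ∎

From now on we assume (c). We fix the objects of Lemma 11, and then $T$, $P$, $(y_t)\subset Y$, $(x_t)$ and $(n_j)$ as in Lemma 9(ii).

Properties (W1)–(W3) survive if $W_{k,j}$ and $\delta_k$ are multiplied by the same factor $\rho_k\in(0,1]$. Choosing these factors successively, and keeping the same notation, we may assume that
$$W_{k,j}\subset\rho_kB_X,\qquad\sum_{l>k}\rho_l\le\delta_k/k.\tag{6}$$
A *chain* is a finite nondecreasing sequence of nodes of $T$. The chains of length $k$ form a countably infinite set. We use them in place of the index $j$, and write $W_c$ and $e_c^*$.

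An *itinerary* is a nondecreasing, eventually constant sequence $\pi=(\pi(1),\pi(2),\dots)$ of nodes. Its final value is denoted by $t(\pi)$, and the chain of its first $k$ terms by $\pi|k$. The set required in (b) is
$$A:=\bigcup_\pi A_\pi,\qquad A_\pi:=\Big\{y_{t(\pi)}+\sum_{k\ge1}w_k\ \Big|\ w_k\in W_{\pi|k}\Big\}.$$
It is bounded, and $\sigma_{A_\pi}(x^*)=\langle x^*,y_{t(\pi)}\rangle+\sum_k\sigma_{W_{\pi|k}}(x^*)$. We put
$$d(\pi,x^*):=\sigma_A(x^*)-\sigma_{A_\pi}(x^*).$$
Then $\inf_\pi d(\pi,x^*)=0$, and the functions $d(\pi,\cdot)$ have a common Lipschitz constant.

For $s\ge t(\pi)$ let $\pi[k,s]$ be the itinerary $(\pi(1),\dots,\pi(k-1),s,s,\dots)$. Comparing support functions term by term gives
$$d(\pi[k,s],x^*)\le d(\pi,x^*)+\langle x^*,y_{t(\pi)}-y_s\rangle+\omega_k(x^*),\tag{7}$$
where, with $c,c'$ ranging over the chains of length $k$,
$$\omega_k(x^*):=\sup_{c,c'}|\sigma_{W_c}(x^*)-\sigma_{W_{c'}}(x^*)|+2\|x^*\|\sum_{l>k}\rho_l .$$
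By (6) and (W2),
$$\lim_k\omega_k(x^*)=0,\qquad\liminf_k\omega_k(x^*)/\delta_k=0.\tag{8}$$

**Lemma 12** *Let $d(\pi,x^*)<\theta$ and $t=t(\pi)$. Then there is a branch $z\in[t]$ such that $\|x_{z|n}-y_{z|n}\|\to0$ and*
$$d(\pi[k,z|n],x^*)\le2\theta+\omega_k(x^*)\quad\text{for all }k\ge1\text{ and }n\ge|t|.$$

**Proof.** Letting $k\to\infty$ in (7) shows that $\theta+\langle x^*,y_t-y_s\rangle\ge0$ for all $s\ge t$. Under $P(\cdot\mid[t])$ these numbers form a nonnegative martingale starting at $\theta$. By the maximal inequality, it never exceeds $2\theta$ on a set of branches of probability at least $1/2$. Choose in this set a branch satisfying the second assertion of (5), and apply (7). ∎

**Lemma 13** *For generic $x^*\in X^*$ there are itineraries $\pi_1,\pi_2,\dots$ such that $d(\pi_m,x^*)\to0$, the sequence $(y_{t(\pi_m)})_m$ belongs to $\mathcal B$, and $(\pi_m|k)_m$ is eventually constant for each $k$.*

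**Proof.** In the Banach–Mazur game, two players alternately choose nonempty open sets $U_1\supset V_1\supset U_2\supset V_2\supset\cdots$ in $X^*$. It suffices to give the second player a strategy ensuring that every $x^*\in\bigcap_mV_m$ has the stated property [9, Theorem 8.33].

Along with $V_m$, the strategy produces a chain $c_m$ of length $k_m$, an integer $j_m$ and a number $\gamma_m>0$ such that
$$d(\tilde\pi,v^*)>\gamma_m\quad\text{whenever }v^*\in V_m\text{ and }\tilde\pi\text{ does not extend }c_m.\tag{9}$$
We start with $V_0=X^*$, the empty chain $c_0$, $k_0=j_0=0$ and $\gamma_0=1$.

Suppose that $U_m\subset V_{m-1}$ has been played. Take $x_m^*$ and $\varepsilon\in(0,2^{-m}]$ such that the open ball with center $x_m^*$ and radius $2\varepsilon$ lies in $U_m$. By (8), choose $k=k_m>k_{m-1}$ with $\omega_k(x_m^*)\le\varepsilon\delta_k/4$. Then choose an itinerary $\pi$ with
$$d(\pi,x_m^*)<\theta:=\min\{\gamma_{m-1},\varepsilon\delta_k/8\}.$$
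By (9) for $m-1$, $\pi$ extends $c_{m-1}$.

Let $z$ be the branch given by Lemma 12. Choose $j_m>j_{m-1}$ with $j_m\equiv m\pmod 2$, so large that the node $t_m:=z|n_{j_m}(z)$ satisfies
$$t_m\ge t(\pi),\qquad\|x_{t_m}-y_{t_m}\|\le2^{-m}.\tag{10}$$
By continuity there is a node $s_m\ge t_m$ of $z$ such that $n_{j_m}$ is constant on $[s_m]$. Put
$$\pi_m:=\pi[k,t_m],\qquad\pi':=\pi[k,s_m],\qquad c_m:=\pi'|k .$$
Both itineraries extend $c_{m-1}$, and Lemma 12 gives
$$d(\pi_m,x_m^*)\le\varepsilon\delta_k/2,\qquad d(\pi',x_m^*)\le\varepsilon\delta_k/2.\tag{11}$$

Now replace $x_m^*$ by $\hat x^*:=x_m^*+\varepsilon e^*_{c_m}$. By (W1), and because $e^*_{c_m}$ vanishes on $Y$, this adds one and the same constant to $\sigma_{A_{\tilde\pi}}$ for all itineraries $\tilde\pi$ not extending $c_m$. For those extending $c_m$, such as $\pi'$, it adds that constant plus $\varepsilon\delta_k$. By (11), $d(\tilde\pi,\hat x^*)\ge\varepsilon\delta_k/2$ whenever $\tilde\pi$ does not extend $c_m$. Hence (9) holds with $\gamma_m:=\varepsilon\delta_k/4$ if $V_m$ is a sufficiently small open ball centered at $\hat x^*$. We take its radius at most $\varepsilon$, so that $V_m\subset U_m$. This defines the strategy.

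Let $x^*\in\bigcap_mV_m$. Then $\|x^*-x_m^*\|\le2^{1-m}$, and (11) gives $d(\pi_m,x^*)\to0$. The chains $c_m$ extend one another, their lengths tend to infinity, and $\pi_m$ extends $c_{m-1}$. So $(\pi_m|k)_m$ is eventually constant for each $k$.

The last term of $c_m$ is $s_m$, and $|s_m|\ge j_m\ge m$. The nodes $s_m$ therefore determine a branch $z_\infty$. Since $n_{j_m}$ is constant on $[s_m]$, we have $t_m=z_\infty|n_{j_m}(z_\infty)$ for every $m$. By (5) and (P1), $(x_{t_m})\in\mathcal B$. By (10) and (P2), $(y_{t_m})\in\mathcal B$. As $t(\pi_m)=t_m$, the lemma is proved. ∎

The last step completes the proof of Theorem 3.

**Lemma 14** *The set $A$ satisfies* (b).

**Proof.** Let $x^*$ belong to the residual sets given by Lemma 13 and by (W3). For each chain $c$ choose a point $w_c\in W_c$ at which $x^*$ attains its supremum on $W_c$. With the itineraries of Lemma 13, put
$$u_m:=\sum_kw_{\pi_m|k},\qquad a_m:=y_{t(\pi_m)}+u_m\in A .$$
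Each term of the series is eventually constant in $m$, so $(u_m)$ converges in norm by (6). Hence $(a_m)\in\mathcal B$ by (P2). Finally,
$$\langle x^*,a_m\rangle=\sigma_A(x^*)-d(\pi_m,x^*)\longrightarrow\sigma_A(x^*).\qquad∎$$
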